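Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Penalty Growth Required by the Undamped Second-Order Multiplier Method for Strongly Convex Polynomials with Linear Constraints

**Abstract.** This note studies how fast a nondecreasing sequence of penalty parameters $c_k$ must grow if the undamped second-order multiplier method is to converge from every initial multiplier. The objective is a strongly convex polynomial of degree $d\ge4$, and the constraints are linear equations. When the leading form of the objective is positive definite, the necessary and sufficient condition is $\sum_k c_k\beta_d^{-k}=\infty$, where $\beta_d=(d-2)^{(d-2)/(d-1)}$. Without that hypothesis, the ratio of geometric growth needed in the worst case is of order $d^2$, up to logarithmic factors, with constants independent of the dimensions. One sequence serves all degrees iff $\limsup c_k^{1/k}=\infty$.

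**Key Words.** Multiplier methods, Newton's method, global convergence, convex polynomials, lower bounds.

## 1. Problem Formulation and Main Results

We study the problem

$$\text{minimize } f(x),\qquad\text{subject to } h(x)=Ax-b=0, \tag{1}$$

where $f:R^n\to R$ and $A$ is an $m\times n$ matrix, under the following hypothesis.

**Assumption 1.1.** The matrix $A$ has rank $m\ge1$. The function $f$ is a polynomial of even degree $d\ge4$, and $\nabla^2f(x)\succeq\sigma I$ for some $\sigma>0$ and all $x$.

There is then a unique solution $x^*$, with a unique multiplier $y^*$. We use primes for transposes and $|\cdot|$ for the Euclidean norm. The leading form of $f$ is the sum of its terms of degree $d$.

The augmented Lagrangian is

$$L_c(x,y)=f(x)+y'h(x)+\tfrac12c|h(x)|^2. \tag{2}$$

A *penalty sequence* is a sequence with $c_{k+1}\ge c_k>0$. The second-order multiplier method is

$$y_{k+1}=y_k+(AB_k^{-1}A')^{-1}[h(x_k)-AB_k^{-1}\nabla L_{c_k}(x_k,y_k)], \tag{3}$$

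where $B_k=\nabla^2L_{c_k}(x_k,y_k)$, derivatives are taken in $x$, and $x_k$ is any point with

$$|\nabla L_{c_k}(x_k,y_k)|\le\min\{\gamma/c_k,\ \delta|h(x_k)|\}. \tag{4}$$

The scalars $\gamma,\delta\ge0$ are fixed throughout. Exact minimization is included.

Newton updates of the multiplier go back to Buys (Ref. 1), and the form (3) is found in Tapia (Ref. 2). Bertsekas (Ref. 3, Proposition 1.1) proved a local estimate for smooth problems which, under Assumption 1.1, reads as follows. For every bounded set $Y\subset R^m$, there are scalars $c^*$ and $M$ such that

$$|y_{k+1}-y^*|\le M|y_k-y^*|^2/c_k^2\qquad\text{if } y_k\in Y,\ c_k>c^*. \tag{5}$$

Thus every $y_0$ can be handled by a large enough penalty, but the size required depends on $y_0$. The estimate is extended in Ref. 4, Section 2.3, to a region of the form $|y_k-y^*|<\epsilon c_k$. The analysis of conic constraints by Chen, Zhu, and Zhao (Ref. 5) is also local. In contrast, the first-order method with exact minimization solves (1) from every $y_0$ with every penalty sequence (Rockafellar, Ref. 6).

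We ask how far the dependence on $y_0$ can be removed from the second-order theory. Call a penalty sequence *sufficient* for problem (1) if $y_k\to y^*$ for every $y_0$ and all choices of $x_k$ satisfying (4). The classical divergence of Newton's method on $|y|^p$, $1<p<3/2$, suggests that constant sequences will not be sufficient. We know of no earlier determination of the growth that is needed.

The first result gives the exact answer for an open and dense subclass of the objectives in Assumption 1.1. Put

$$\theta=(d-2)/(d-1),\qquad \beta_d=(d-2)^\theta. \tag{6}$$

**Proposition 1.1.** Let Assumption 1.1 hold, and let the leading form of $f$ be positive at every $x\ne0$. For a penalty sequence, put $\Sigma=\sum_kc_k\beta_d^{-k}$.

(a) If $\Sigma=\infty$, the sequence is sufficient.

(b) If $\Sigma<\infty$, then $|y_k|\to\infty$ whenever $|y_0-y^*|^\theta\ge C(1+\Sigma)$. The scalar $C$ depends only on the problem and on an upper bound for $\gamma/c_0$.

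For such a quartic, for example, the rule $c_{k+1}=\beta c_k$ is sufficient iff $\beta\ge2^{2/3}$. For large $d$, we have $\beta_d\sim d$. The next result shows that a degenerate leading form can nearly square this ratio, and that it cannot do much worse.

**Proposition 1.2.** (a) Let Assumption 1.1 hold. Every penalty sequence with

$$c_{k+1}\ge200\,d^2(\ln d)^3\,c_k\qquad\text{for all } k$$

is sufficient.

(b) For every sufficiently large $d$, there is a problem of degree at most $d$, with $n=m=2$, which satisfies Assumption 1.1 and has the following property. For every penalty sequence with

$$c_k=O\big([d^2/(50\ln d)]^k\big),$$

there is a nonempty open set of vectors $y_0$ for which $|y_k|\to\infty$.

**Corollary 1.1.** A penalty sequence is sufficient for all problems satisfying Assumption 1.1, of all degrees and dimensions, iff $\limsup c_k^{1/k}=\infty$.

The divergence statements hold for all choices of $x_k$ satisfying (4). They concern iteration (3) as it stands, without a line search or a safeguard on the multipliers. We do not close the gap of order $(\ln d)^4$ in Proposition 1.2.

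Sections 2–4 contain the proofs. Section 5 shows that Corollary 1.1 fails if one quadratic constraint is allowed.

## 2. Proof of Proposition 1.1

Lemmas 2.1–2.3 use only Assumption 1.1. Translate $x$ so that $x^*=0$. Replace $f(x)$ by $f(x)-f(0)+y^{*\prime}Ax$, and $y$ by $y-y^*$. This does not affect the method, and gives

$$b=0,\qquad y^*=0,\qquad f(0)=0,\qquad\nabla f(0)=0.$$

**Notation.** Put $g_k=-A'y_k$, and fix $\gamma_0\ge\gamma/c_0$. For a single iteration, write $x,c,g,\hat g$ for $x_k,c_k,g_k,g_{k+1}$, and put

$$H=\nabla^2f(x),\qquad B=H+cA'A,\qquad|\xi|_H^2=\xi'H\xi,\qquad|\xi|_B^2=\xi'B\xi.$$

The letters $C$ and $\kappa$ denote positive constants, large and small respectively. They depend only on $f,A,\gamma_0$ and may change from line to line.

With $a=\nabla L_c(x,y)$, we have

$$\nabla f(x)+cA'Ax=g+a,\qquad|a|\le\gamma_0. \tag{7}$$

Define $v=B^{-1}(g+a-\hat g)$. Then (3) gives

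$$Av=Ax,\qquad\hat g=g+a-Bv=\nabla f(x)-Hv. \tag{8}$$

The agreement of these two expressions for $\hat g$ is Lemma 2.1 of Ref. 3 in the present setting. Since $g$ and $\hat g$ lie in the range of $A'$,

$$\xi'Hv=\xi'a\qquad\text{for all }\xi\in\ker A. \tag{9}$$

Taking $\xi=x-v$ yields $|x|_H^2=|v|_H^2+|x-v|_H^2+2(x-v)'a$. Hence,

$$|v|_H^2\le|x|_H^2+\gamma_0^2/\sigma,\qquad|v|_B^2\le|x|_B^2+\gamma_0^2/\sigma. \tag{10}$$

Inequalities of the following kind, with a constant of order $d^2$, are used in Refs. 7–8.

**Lemma 2.1.** Put $K=d(d+2)/4$. For every convex polynomial $\phi$ of degree at most $d$ and all $x,\xi$,

$$(\xi-x)'\nabla^2\phi(x)(\xi-x)\le K[\phi(\xi)-\phi(x)-\nabla\phi(x)'(\xi-x)].$$

**Proof.** Let $\psi(s)$ be the second derivative of $\phi(x+s(\xi-x))$. We must show that $\psi(0)\le K\int_0^1(1-s)\psi(s)\,ds$. Being nonnegative, $\psi$ is a sum of squares of polynomials of degree less than $d/2$.

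The orthonormal Jacobi polynomials $p_i$ for the weight $1-s$ on $[0,1]$ satisfy $p_i(0)^2=2(i+1)$ (Ref. 9, Chapter IV). Expanding each of the squared polynomials in this basis and using the Cauchy–Schwarz inequality gives the constant $\sum_{i<d/2}2(i+1)=K$. □

The next lemma is a version at infinity of the decomposition of Schulz (Ref. 10), adapted to $A$.

**Lemma 2.2.** There is a decomposition $R^n=E_2\oplus E_4\oplus\cdots\oplus E_d$, some terms of which may be zero, whose projections $P_j$ satisfy

$$|A\xi|^2=\sum_j|AP_j\xi|^2. \tag{11}$$

With $D_t=\sum_jt^{1/j}P_j$, the limit $F(\xi)=\lim_{t\to\infty}f(D_t\xi)/t$ exists. It is a convex polynomial, positive for $\xi\ne0$, and it satisfies $F(D_t\xi)=tF(\xi)$ and

$$|f(\xi)-F(\xi)|+|\xi|\le C(1+F(\xi))^{1-\kappa}. \tag{12}$$

**Proof.** Let $U_j$ be the set of vectors $\xi$ with $f(s\xi)=O(|s|^j)$ as $|s|\to\infty$. Since $f$ is convex and nonnegative, $U_j$ is a subspace. Also, $U_0=\{0\}$ and $U_d=R^n$.

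Take a basis of a complement of $U_{j-2}$ in $U_j$. Subtract from each basis vector an element of $U_{j-2}$ so that its image under $A$ becomes orthogonal to $AU_{j-2}$. Let $E_j$ be the span of the resulting vectors. Then (11) holds.

Give each coordinate in $E_j$ the weight $1/j$, and give each monomial the sum of the weights of its factors. By convexity,

$$0\le f(D_t\xi)\le(2/d)\sum_jf\big((d/2)t^{1/j}P_j\xi\big)=O(t)$$

for each $\xi$. Thus $f$ has no terms of weight greater than one. The limit $F$ is the sum of the terms of weight one, and it is convex and nonnegative.

The zero set of $F$ is convex and contains the whole line through any two of its points, so it is a subspace. It is invariant under $D_t$, and is therefore spanned by its intersections with the $E_j$. For $0\ne\xi\in E_j$, however, the nonnegative polynomial $f(s\xi)$ has degree exactly $j$, so $F(\xi)>0$. The zero set is thus $\{0\}$.

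By scaling, a monomial of weight $\omega$ is bounded in absolute value by $CF^\omega$. This gives (12). □

We measure the error by one plus the ordinary dual gap,

$$V(g)=1+\max_\xi\{g'\xi-f(\xi)\}.$$

The sublevel sets of $V$ are bounded.

**Lemma 2.3.** Every iteration satisfies

$$V(\hat g)\le K^2V(g)+C, \tag{13}$$

$$V(\hat g)\le C(1+f(x)),\qquad f(x)\le C(1+|Ax|^d). \tag{14}$$

Moreover, there is a scalar $C^*$, depending only on $f,A,\gamma_0,\gamma,\delta$, such that $y_k\to0$ if, for at least one index $k$,

$$c_k\ge C^*V(g_k)^{1-2/d}. \tag{15}$$

**Proof.** Put $G=x'\nabla f(x)-f(x)$. Strong convexity gives $G\ge\sigma|x|^2/2$, and Lemma 2.1 with $\xi=0$ gives $|x|_H^2\le KG$. By (8) and Lemma 2.1, for every $\xi$,

$$\hat g'\xi-f(\xi)\le G-v'Hx-v'H(\xi-x)-|\xi-x|_H^2/K\le G-v'Hx+K|v|_H^2/4.$$

Together with (10), this yields

$$V(\hat g)\le(1+K/2)^2G+C. \tag{16}$$

By (7), $G+c|Ax|^2=(g+a)'x-f(x)\le V(g)+G/2+C$. Hence,

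$$G+2c|Ax|^2\le2V(g)+C. \tag{17}$$

Since $K\ge6$, we have $2(1+K/2)^2\le K^2$, and (13) follows.

As a polynomial in $x$, $G$ has only terms of weight at most one. Thus $G\le C(1+f(x))$, and (16) gives the first part of (14). By (7), $x$ minimizes $f(\xi)-a'\xi$ subject to $A\xi=Ax$. Comparison with $\xi=A'(AA')^{-1}Ax$ gives the second part.

Write $V_i=V(g_i)$. By (14) and (17), there is $C_1\ge1$ such that

$$V_{i+1}\le C_1+C_1(V_i/c_i)^{d/2}.$$

Suppose that (15) holds with $C^*\ge4C_1$, and put $\bar V=\max\{V_k,4C_1\}$. Then $c_i^{d/2}\ge4C_1\bar V^{d/2-1}$ for $i\ge k$. By induction, $V_i\le\bar V$ and $V_{i+1}\le C_1+V_i/4$ for these $i$.

The multipliers therefore eventually remain in the fixed bounded set $Y=\{y:V(-A'y)\le2C_1\}$. Since $c_i\ge C^*$, we can choose $C^*$ so large that (5) gives $|y_{i+1}|\le|y_i|/2$ on $Y$. □

For the rest of this section, let the leading form of $f$ be positive definite. Then $E_d=R^n$, and $F$ is that form. Its Hessian may still be singular at nonzero points, so the following estimate needs an argument.

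**Lemma 2.4.** Every iteration satisfies

$$|\hat g+(d-2)\nabla F(x)|\le C(1+|x|)^{d-1-\kappa}.$$

**Proof.** By (8) and Euler's identity,

$$\hat g=-(d-2)\nabla F(x)+H(x-v)+O((1+|x|)^{d-2}).$$

Since $\|H\|\le C(1+|x|)^{d-2}$, it suffices to show that $|x-v|_H\le C(1+|x|)^{d/2-\kappa}$. Let $\Theta_x$ be the projection onto $\ker A$ that is orthogonal for $|\cdot|_H$. By (9),

$$|x-v|_H\le|\Theta_xx|_H+\gamma_0/\sqrt\sigma.$$

Let $X$ be the set of points $x$ at which the Euclidean projection of $\nabla f(x)$ onto $\ker A$ has norm at most $\gamma_0$. This closed semialgebraic set contains all iterates. It also contains the minimizers of $f$ on the sets $\{Ax=u\}$, and hence meets every sphere about $0$. Put

$$e(r)=r^{-d/2}\max\{|\Theta_xx|_H:x\in X,\ |x|=r\}.$$

We use two standard facts (Ref. 11). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $\varphi(r)$ has a convergent Puiseux expansion for large $r$. In particular, $r\,d\varphi/dr\to0$ if $\varphi$ is bounded, and $\varphi=O(r^{-\kappa})$ if $\varphi\to0$.

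Select a semialgebraic curve $x(r)$ of maximizers, and write $\dot x=dx/dr$. Since $x(r)/r$ is bounded, $r\dot x=x+o(r)$. Since the projection of $\nabla f(x(r))$ onto $\ker A$ is bounded, the projection of $rH\dot x$ tends to zero. As $H\succeq\sigma I$, it follows that $|\Theta_x(r\dot x)|_H\to0$. Thus

$$|\Theta_xx|_H\le o(1)+|x-r\dot x|_H=o(r^{d/2}).$$

Hence $e(r)\to0$, and therefore $e(r)=O(r^{-\kappa})$. □

We now prove Proposition 1.1. Introduce the norm $\|g\|=\max\{g'\xi:F(\xi)\le1\}$. For $x\neq0$, the maximum defining $\|\nabla F(x)\|$ is attained at $x/F(x)^{1/d}$. Taking the inner product of (7) with this vector gives

$$\|\nabla F(x)\|+c|Ax|^2/F(x)^{1/d}\le\|g\|+C(1+|x|)^{d-2}. \tag{18}$$

Let $\rho=\|g\|\ge1$. By (18), $|x|\le C\rho^{1/(d-1)}=C\rho^{1-\theta}$. Thus (7) and Lemma 2.4 yield

$$\|\hat g\|\ge(d-2)\rho\,[1-Cc\rho^{-\theta}-C\rho^{-\kappa}], \tag{19}$$

where we may take $\kappa<\theta$.

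Next, suppose that (15) fails at this iteration and that $\rho$ is large. In this case, we let $C$ depend also on $C^*$. Since $V(g)\le C\rho^{d/(d-1)}$, we have $c\le C\rho^\theta$. By (7), $\rho\le C(1+|x|^{d-1}+c|x|)$, so $|x|\ge\rho^{1-\theta}/C$. Then (14) gives $|Ax|\ge|x|/C$. From (18) and Lemma 2.4, we obtain

$$\|\hat g\|\le(d-2)\rho\,[1-c\rho^{-\theta}/C+C\rho^{-\kappa}]. \tag{20}$$

Put $\rho_k=\|g_k\|$ and $z_k=\rho_k^\theta\beta_d^{-k}$.

For (a), note that $\Sigma=\infty$ implies $c_k\to\infty$. Suppose that (15) never holds. Then $\rho_k\to\infty$, so (20) applies for large $k$. Raise it to the power $\theta$, and use

$$(1+s)^\theta\le1+\theta s,\qquad z_k\rho_k^{-\kappa}=z_k^{1-\kappa/\theta}(d-2)^{-\kappa k}\le(1+z_k)2^{-\kappa k}.$$

The result is

$$1+z_{k+1}\le(1+z_k)(1+C2^{-\kappa k})-c_k\beta_d^{-k}/C.$$

Hence $z_k$ is bounded, and summation gives $\Sigma<\infty$. This contradiction and Lemma 2.3 prove (a).

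For (b), inequality (19) and the bound $(1-s)^\theta\ge1-s$ on $[0,1]$ give, whenever $\rho_k\ge1$,

$$z_{k+1}\ge z_k(1-C\rho_k^{-\kappa})-Cc_k\beta_d^{-k}.$$

Let $z_0$ be at least a sufficiently large multiple of $1+\Sigma$, and suppose that $z_i\ge z_0/4$ for $i\le k$. Then $\rho_i\ge(z_0/4)^{1/\theta}2^i$, so $\sum_{i\le k}C\rho_i^{-\kappa}\le1/2$. Consequently,

$$z_{k+1}\ge z_0/2-C\Sigma\ge z_0/4.$$

By induction, $\rho_k\to\infty$, and (b) follows. □

**Proof of Corollary 1.1.** By (13), $V(g_k)=O(K^{2k})$ for every problem satisfying Assumption 1.1. If $\limsup c_k^{1/k}=\infty$, then (15) holds for some $k$. If the upper limit is finite, then $\Sigma<\infty$ for large even $d$, and Proposition 1.1(b) applies to $f(x)=x^d+x^2$, $h(x)=x$. □

## 3. Proof of Proposition 1.2(a)

Estimate (13) alone gives a sufficient ratio of order $d^4$. To improve it, we measure multipliers against the compact convex sets

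$$S(T,c)=\{\xi:F(\xi)+\tfrac12c|A\xi|^2\le T\},$$

by means of

$$W(g;T,c)=\max\{|g'\xi|:\xi\in S(T,c)\}.$$

We need bounds for the projections $P_j$ that do not depend on $f$. These come from the arithmetic of the weights. Let $\tau(j)$ be the number of divisors of $j$.

**Lemma 3.1.** For all $g\in R^n$ and $\xi\in S(T,c)$, we have $|g'P_j\xi|\le\tau(j)W(g;T,c)$.

**Proof.** For a prime power $\pi$, let $Z_\pi$ be the projection that deletes the components in those $E_j$ for which $\pi$ divides $j$.

No monomial of $F$ has total degree one in the deleted variables. Otherwise, its weight would give an identity

$$1/j+\sum_in_i/i=1,$$

where the $n_i$ are integers, $\pi$ divides $j$, and $\pi$ divides none of the indices $i$. Multiplying by the least common multiple of these indices shows that $j$ divides that multiple. This is impossible, since $\pi$ does not divide it.

The derivative of $F$ at $Z_\pi\xi$ in the direction $\xi-Z_\pi\xi$ is therefore zero. By convexity, $F(Z_\pi\xi)\le F(\xi)$. In view of (11), $Z_\pi$ maps $S(T,c)$ into itself.

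Put $P_j=0$ for odd $j$, and let $\Pi_q=\sum_{j\mid q}P_j$ for $q\le d$. This is the product of the $Z_\pi$ over the prime powers $\pi\le d$ that do not divide $q$. Hence $\Pi_q$ also maps $S(T,c)$ into itself. By Möbius inversion, $P_j$ is a combination of the $\Pi_q$, $q\mid j$, with coefficients in $\{-1,0,1\}$. □

**Lemma 3.2.** There is a scalar $\bar T$, independent of $c$, with the following property. If an iteration has $W(g;T,c)\le T/2$ for some $T\ge\bar T$, then

$$x\in S(T,c),\qquad W(\hat g;T,c)\le7KT.$$

**Proof.** By (7), $x$ minimizes

$$\phi(\xi)=f(\xi)+\tfrac12c|A\xi|^2-(g+a)'\xi.$$

For large $T$, (12) gives $|f(\xi)-F(\xi)|+\gamma_0|\xi|\le T/4$ on $S(T,c)$. Hence $-3T/4\le\phi\le7T/4$ on this set, and $\phi\ge T/4>\phi(0)$ on its boundary. By convexity, $x\in S(T,c)$.

Lemma 2.1, applied to $\phi$, now gives $|\xi-x|_B^2\le5KT/2$ for all $\xi\in S(T,c)$, including $\xi=0$. Thus $|\xi|_B\le2\sqrt{3KT}$. By (10), also $|v|_B\le\sqrt{3KT}$ for large $T$. From (8),

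$$|\hat g'\xi|\le3T/4+6KT\le7KT.\qquad\square$$

**Lemma 3.3.** There is $\epsilon>0$, depending only on $f$ and $A$, with the following property. Let $3\le\beta\le\Lambda$ and $\tilde c\ge\beta c$, and put

$$J=\{j\in\{2,4,\ldots,d\}:\Lambda^{1-2/j}<\beta/4\}.$$

If $T^{1-2/j}\le\epsilon c$ for all $j\in J$, then every $g$ in the range of $A'$ satisfies

$$W(g;\Lambda T,\tilde c)\le3(\Lambda/\beta)(\ln\Lambda)(1+\ln d)^2\,W(g;T,c).$$

**Proof.** Write $W=W(g;T,c)$ and $s=(\beta/\Lambda)^{1/2}\le1$. Given $\xi\in S(\Lambda T,\tilde c)$, put $\zeta=sD_\Lambda^{-1}\xi$. Then

$$F(\zeta)\le F(\xi)/\Lambda,\qquad c|A\zeta|^2\le cs^2|A\xi|^2\le\tilde c|A\xi|^2/\Lambda,$$

so $\zeta\in S(T,c)$. We have

$$s\xi=\zeta+\eta+\sum_{j\notin J}(\Lambda^{1/j}-1)P_j\zeta,\qquad\eta=s\sum_{j\in J}(1-\Lambda^{-1/j})P_j\xi. \tag{21}$$

By (11), $c|A\eta|^2\le2T$. Choose $\tilde\eta\in\bigoplus_{j\in J}E_j$ with $A\tilde\eta=A\eta$ and $|\tilde\eta|\le C|A\eta|$. The hypothesis gives $|D_T^{-1}\tilde\eta|\le C\sqrt\epsilon$, so $F(\tilde\eta)\le T$ if $\epsilon$ is small. Hence $\tilde\eta/2\in S(T,c)$, and $|g'\eta|=|g'\tilde\eta|\le2W$.

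For $j\notin J$, we have $\Lambda^{1/j}\le2/s$, and therefore $\Lambda^{1/j}-1\le2(\ln\Lambda)/(sj)$. Also,

$$\sum_{j\le d}\tau(j)/j\le\Big(\sum_{i\le d}1/i\Big)^2\le(1+\ln d)^2.$$

Lemma 3.1 and (21) now give

$$s|g'\xi|\le[3+(2/s)(\ln\Lambda)(1+\ln d)^2]\,W.$$

The assertion follows, since $(\ln\Lambda)(1+\ln d)^2\ge3$. □

We now prove Proposition 1.2(a). First, there is a scalar $M_0$ such that

$$W(g;T,c)\le T/2\qquad\text{whenever } T\ge M_0V(g). \tag{22}$$

Indeed, $F$ has no constant or linear terms. By scaling, $F(\pm s\xi)\le Cs^2T$ for $F(\xi)\le T$ and $0<s\le1$. Since $f\le2F+C$, the definition of $V$ gives $s|g'\xi|\le CV(g)+Cs^2T$. Fixing a small $s$ proves (22).

Let $\beta=200d^2(\ln d)^3$, so that $c_{k+1}\ge\beta c_k$. We claim that, for $\beta\le\Lambda\le K^2$,

$$V(g_k)=O((2\Lambda)^k)\quad\text{implies}\quad V(g_k)=O(\Lambda^k). \tag{23}$$

Suppose that $V(g_k)\le M_1(2\Lambda)^k$, and put

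$$T_k=M_0M_12^{k_0}\Lambda^k,\qquad k\ge k_0.$$

Then $T_k\le M_0M_1(2\Lambda)^k$. For $j\in J$, it follows that $T_k^{1-2/j}/c_k=O(2^{-k})$, with a constant independent of $k_0$. We can therefore fix $k_0$ so that $T_k\ge\bar T$ and the hypothesis of Lemma 3.3 holds for all $k\ge k_0$.

By (22), the inequality $W(g_k;T_k,c_k)\le T_k/2$ holds for $k=k_0$. If it holds for some $k\ge k_0$, then Lemmas 3.2 and 3.3 give

$$W(g_{k+1};T_{k+1},c_{k+1})\le\frac{21K(\ln\Lambda)(1+\ln d)^2}{\beta}\,T_{k+1}\le T_{k+1}/2.$$

Here we used $K\le3d^2/8$, $\ln\Lambda\le4\ln d$, and $(1+\ln d)^2\le3(\ln d)^2$. By induction and Lemma 3.2, $F(x_k)\le T_k$ for all $k\ge k_0$. Now (12) and (14) prove (23).

By (13), $V(g_k)=O(K^{2k})$. Applying (23) finitely many times, if necessary, we obtain $V(g_k)=O(\beta^k)$. Since $c_k\ge c_0\beta^k$, condition (15) holds for large $k$. □

## 4. Proof of Proposition 1.2(b)

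We construct a convex polynomial in two variables $(w,z)$ from a homogenized Chebyshev polynomial. The iterates will return repeatedly to a region where this polynomial is very steep. Until the last step, $O$ and $o$ refer to $N\to\infty$, with absolute constants.

**Construction.** Let $\ell$ be a large even integer, and put

$$N=2\ell,\qquad d=4\ell,\qquad\lambda=N^{-10/N}.$$

Thus $\lambda^\ell=N^{-5}$ and $1-\lambda\sim10(\ln N)/N$.

Let $\alpha,\tilde\alpha$ be the roots of $t^2-2z^2t+w=0$, with $|\alpha|\ge|\tilde\alpha|$. With $s=z^4$, their squares are the roots of

$$t^2-(4s-2w)t+w^2=0. \tag{24}$$

Hence $\alpha^N+\tilde\alpha^N$ is a form of degree $\ell$ in $(w,s)$. For $w\neq0$, it equals $2w^\ell\cosh(\ell\varphi)$, where $\cosh\varphi=1-2s/w$. Its expansion in $s$ therefore begins with $2w^\ell-N^2w^{\ell-1}s$. Define

$$R(w,s)=\alpha^N+\tilde\alpha^N+N^2w^{\ell-1}s,\qquad Q(w,s)=\tfrac12[(w+s/\ell)^\ell+(w-s/\ell)^\ell],$$

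$$\Phi=R+N^{10}Q,\qquad F(w,z)=\Phi(w,z^4).$$

Then $\partial_s\Phi(w,0)=0$. The polynomial $F$ has degree $d$, is even in $z$, and satisfies

$$F(r^4w,rz)=r^dF(w,z). \tag{25}$$

**Lemma 4.1.** For large $N$, the polynomial $F$ is strictly convex and is positive away from the origin.

**Proof.** We divide the nonzero points into two regions and use (25) to normalize in each.

*Region 1: $|w|\ge\lambda|\alpha|^2$.* Normalize $|w|=1$. Then $0\le s\le2$ and $1\le|\alpha|^N\le N^5$.

A complex perturbation of $(w,s)$ of size $N^{-2}$ moves the roots of (24) by $O(1/N)$. Thus $R=O(N^5)$ on a polydisc of that radius. By Cauchy's estimates, the second derivatives of $R$ are $O(N^9)$.

Since $|w\pm s/\ell|^{\ell-2}\ge e^{-2}$, the Hessian of $Q$ in $(w,s)$ is at least $I/(2e^2)$. Also, $Q$ is bounded below by a positive absolute constant. Hence $\Phi>0$, and $\nabla^2\Phi$ is positive definite in this region.

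For fixed $w$, the modulus $|\alpha|$ is nondecreasing in $s\ge0$. The region therefore contains the segment from $(w,0)$ to $(w,s)$, and so $\partial_s\Phi\ge0$. The chain rule now gives $\nabla^2F\succeq0$.

*Region 2: $|w|\le\lambda|\alpha|^2$.* The roots are real and distinct, and $\alpha>0$. Normalize $\alpha=1$, so that

$$w=\tilde\alpha=2z^2-1,\qquad|w|\le\lambda.$$

Put $\Delta=\alpha-z^2$. At the normalized point, $\Delta=(1-w)/2\le1$ and $1/\Delta=O(N/\ln N)$.

Let dots denote derivatives along a line with direction $(\omega,\zeta)$. Differentiating the equation for $\alpha$ gives, at this point,

$$2\Delta\dot\alpha=4z\zeta-\omega,\qquad\Delta\ddot\alpha=2\zeta^2+4z\zeta\dot\alpha-\dot\alpha^2\ge\zeta^2-5\dot\alpha^2. \tag{26}$$

For large $N$, the second derivative of $\alpha^N$ along the line is therefore at least

$$N[(N-1-5/\Delta)\dot\alpha^2+\zeta^2/\Delta]\ge N(\dot\alpha^2+\zeta^2)\ge\omega^2+\zeta^2.$$

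By (26), the first and second derivatives of $\tilde\alpha=2z^2-\alpha$ are $O(N)$ and $O(N^3)$, respectively. Since $|w|^{\ell-3}=O(N^{-5})$, the remainder

$$\tilde\alpha^N+N^2w^{\ell-1}z^4 \tag{27}$$

and its first two derivatives are $O(1/N)$. Finally, $Q(w,z^4)$ is nonnegative and convex, because $Q$ is convex and is nondecreasing in $s\ge0$. Thus $F>0$ and $\nabla^2F\succeq0$ in this region as well.

So $F$ is convex, and it is coercive by (25). If it were affine on a segment, it would be affine on a whole line, contrary to coercivity. □

Put

$$\Psi(x)=\nabla F(x)-\nabla^2F(x)x.$$

The scaling (25), with $r>0$, acts on both $\nabla F$ and $\Psi$ by $(g^1,g^2)\mapsto(r^{d-4}g^1,r^{d-1}g^2)$. The reflection $z\mapsto-z$ changes the sign of their second components. For $g^2\ne0$, define

$$\chi(g)=g^1|g^2|^{-(d-4)/(d-1)}.$$

Two such vectors have the same value of $\chi$ iff they are related by these operations. Put

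$$\Omega=\{g:g^2\ne0,\ 1/8\le\chi(g)\le3/8\},\qquad\mu=N^2/(11\ln N).$$

**Lemma 4.2.** For large $N$, every $g\in\Omega$ equals $\nabla F(x)$ for a unique $x$. For this $x$, the vector $\Psi(x)$ lies in the interior of $\Omega$, and its second component exceeds $\mu|g^2|$ in absolute value.

**Proof.** Consider the points with $\alpha=1$, $z>0$, and $\lambda^3\le w\le\lambda$. They lie in Region 2, and $w,z=1+o(1)$. Put

$$p=N/(2\Delta),\qquad q=N^{10}\,\partial_wQ(w,z^4).$$

The number $p$ is of order $N^2/\ln N$, and $p\ge N^2/(30\ln N)$. The number $q$ is of order $N^{11}w^\ell$, which varies from $N^{-4}$ to $N^6$. By continuity, there is an arc $\Gamma$ of these points on which $1\le q/p\le3$, with the values $1$ and $3$ at its ends.

In Region 2, before normalization,

$$\nabla(\alpha^N)=\frac{N\alpha^{N-1}}{2\Delta}\,(-1,\ 4z\alpha). \tag{28}$$

On $\Gamma$, the function $N^{10}Q(w,z^4)$ has gradient $q\,(1,O(1/N))$ and Hessian $O(Nq)$. With the bound on (27), this gives

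$$\nabla F(x)=p\,\big(q/p-1+o(1),\ 4+o(1)\big).$$

Now differentiate (28) in the direction $x=(w,z)$. By (26),

$$\dot\alpha=(3+o(1))/(2\Delta),\qquad\dot\Delta=O(1/\Delta).$$

Since $1/\Delta=o(N)$, each component of (28) has logarithmic derivative $(1+o(1))N\dot\alpha=(3+o(1))p$. All other contributions to $\Psi$ are $O(Np)=o(p^2)$. Hence, uniformly on $\Gamma$,

$$\Psi(x)=3p^2\,\big(1+o(1),\ -4+o(1)\big).$$

For both $g=\nabla F(x)$ and $g=\Psi(x)$, we have $|g^2|^{3/(d-1)}=1+o(1)$. Consequently, $\chi(\nabla F)$ passes from $o(1)$ to $1/2+o(1)$ along $\Gamma$, whereas $\chi(\Psi)=1/4+o(1)$. The ratio of the absolute values of the second components is $(3+o(1))p>\mu$.

The intermediate value theorem, scaling, and reflection now give the assertion for every $g\in\Omega$. Uniqueness follows from strict convexity. □

We now prove Proposition 1.2(b). Fix a large $N$, and take

$$f(x)=F(x)+\tfrac12|x|^2,\qquad A=I,\qquad b=0.$$

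Assumption 1.1 holds, with $x^*=0$ and $y^*=0$. Relations (7) and (8) become

$$\nabla F(x)+(1+c)x=g+a,\qquad\hat g=\Psi(x).$$

For $g\in\Omega$, put $r=|g^2|^{1/(d-1)}$ and $x=(r^4\tilde w,r\tilde z)$. Then

$$\nabla F(\tilde w,\tilde z)+(1+c)(r^{8-d}\tilde w,\ r^{2-d}\tilde z)=(\chi(g),\pm1)+(r^{4-d}a^1,\ r^{1-d}a^2). \tag{29}$$

Consider any sequence of such data with $(1+c)r^{8-d}\to0$, so that $r\to\infty$. Taking the inner product of (29) with $\tilde x=(\tilde w,\tilde z)$ gives $F(\tilde x)\le C|\tilde x|$. Since $F$ grows superlinearly, $\tilde x$ stays bounded. Along a subsequence, it converges to a solution of $\nabla F(\tilde x)=(\chi,\pm1)$ with $1/8\le\chi\le3/8$.

The conclusions of Lemma 4.2 are strict, so they hold near every such limit. Hence there is $\epsilon_0>0$ such that

$$g\in\Omega,\quad(1+c)|g^2|^{-(d-8)/(d-1)}\le\epsilon_0\qquad\text{imply}\qquad\hat g\in\Omega,\quad|\hat g^2|\ge\mu|g^2|. \tag{30}$$

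Put $\bar\beta=\mu^{(d-8)/(d-1)}$, and suppose that $c_k=O(\bar\beta^k)$. Take $g_0$ in the interior of $\Omega$, with $|g_0^2|$ sufficiently large. By induction, (30) applies at every iteration, and $|g_k^2|\ge\mu^k|g_0^2|\to\infty$.

Finally,

$$\bar\beta=(1+o(1))\,d^2/(44\ln d).$$

This proves the assertion for large $d$ divisible by $8$. For other large $d$, use the largest multiple of $8$ below $d$, which does not change the last asymptotic formula. □

## 5. An Example with a Quadratic Constraint

Let $n=m=1$ and

$$f(x)=x^6+x^2-2x,\qquad h(x)=x^2-1.$$

Use exact global minimization, and replace $A$ in (3) by $h'(x_k)$. The minimizer of $L_c$ is positive, and $L_c$ is strictly convex as a function of $s=x^2$ on $x>0$. One iteration $y\mapsto\hat y$ is given by

$$y=s^{-1/2}-3s^2-1-c(s-1),$$

$$\hat y=s^{-1/2}-3s^2-1+(s-1)(6s+\tfrac12s^{-3/2}).$$

Suppose that $|y|\ge C(1+c)^2$ for a large absolute constant $C$. If $y>0$, then $s<1$ and $y/2\le s^{-1/2}\le2y$, so $\hat y\le-y^3/64$. If $y<0$, then $s^2\ge|y|/4$, so $\hat y\ge|y|/2$.

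Now let $\ln(1+c_k)=O(3^{k/2})$. For all sufficiently large $y_0>0$, induction gives

$$\ln|y_k|\ge3^{\lfloor k/2\rfloor}\ln(y_0/12).$$

In particular, $c_k=k!$ is sufficient for every problem satisfying Assumption 1.1, but it is not sufficient for this one.
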